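# The Banach Spaces in Which Common Fixed Points of Nonexpansive Mappings Can Be Approximated at a Uniform Residual Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two nonexpansive self-mappings of a real Banach space $X$ that have a common fixed point in the unit ball. For every $X$, we determine the infimum of the residuals that a deterministic method can guarantee with a bounded number of exact evaluations. It equals a constant $\Lambda(X)\in[0,1]$ defined by covering the intersection of two unit balls with finitely many smaller balls. Hence a uniform rate exists exactly when $\Lambda(X)=0$, a condition strictly between uniform convexity and superreflexivity. Every space that is not superreflexive has $\Lambda(X)=1$. When $X$ is isometric to $X\oplus_pX$, we also find the optimal deterministic and randomized rates up to absolute constants: they are given by the inverse of the modulus of convexity. We apply the results to $L_p$ spaces and to renormings.

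## 1. Introduction

Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B_X$. We call $S:X\to X$ *nonexpansive* when it is $1$-Lipschitz, and *quasi-nonexpansive* when $\|Sx-\bar x\|\le\|x-\bar x\|$ for every $x$ and every fixed point $\bar x$. The classical schemes for such mappings are those of Mann [1] and Halpern [2]:

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sx_n,\qquad x_{n+1}=\alpha_nx_1+(1-\alpha_n)Sx_n.\tag{1}$$

For one nonexpansive mapping with a fixed point, the residual $\|x_n-Sx_n\|$ can be controlled without any assumption on the norm. With suitable parameters it is $O(n^{-1/2})$ for the first scheme [3, 4] and $O(n^{-1})$ for the second [5, 6]; see also [7]. The constants depend only on the initial distance to a fixed point. The order $n^{-1}$ is optimal already in Hilbert space [8].

Many problems ask for a point fixed by several mappings. For example, Wu, Cheng, and Qu [9] use a scheme of Halpern's type in Hilbert space to approximate a common fixed point of a nonexpansive mapping, a forward-backward operator, and the resolvent of an equilibrium problem. Much of their proof serves to show that the three residuals tend to zero separately, and this part relies on the inner product.

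In a strictly convex Banach space, two nonexpansive mappings with a common fixed point can be replaced by their average without changing the solution set [10]. This does not give a uniform estimate for approximate solutions. Iterative results usually assume uniform convexity [11, 12] or that the mappings commute [13]. It is natural to ask which geometric assumption is really needed when all possible methods are allowed.

To state the question, call a pair $S_+,S_-:X\to X$ of nonexpansive mappings *admissible* if it has a common fixed point in $B_X$, and put

$$\operatorname{res}(x)=\max\{\|x-S_+x\|,\ \|x-S_-x\|\}.$$

A *deterministic $N$-step method* evaluates both mappings at points $x_1,\dots,x_N$ and returns a point $x_{N+1}$. Each $x_j$ may be any function of the values obtained earlier. Only evaluations are counted, and no span or continuity condition is imposed. Define

$$E_N(X)=\inf_{\text{methods}}\ \sup_{\text{admissible pairs}}\operatorname{res}(x_{N+1}).\tag{2}$$

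A *randomized method* is a random choice of a deterministic one, with measurable residual for each pair. Using the expected residual in (2) gives $E_N^{\rm ran}(X)\le E_N(X)$.

For $v\in X$, consider the *lens*

$$L(v)=\{z\in X:\|z+v\|\le1,\ \|z-v\|\le1\}.$$

It lies in $B_X$ and is empty when $\|v\|>1$. Let $\Lambda(X)\in[0,1]$ be the infimum of all $\varepsilon>0$ with the following property:

(L) there is an integer $k\ge2$ such that every $L(v)$ with $\|v\|\ge\varepsilon$ can be covered by $k$ balls of radius $1-1/k$.

We also use the function

$$\omega_X(t)=\sup\{\|v\|:\ \|x\pm v\|\le1\text{ for some }x\text{ with }\|x\|\ge1-t\},\qquad 0\le t\le1.$$

Up to a factor $2$, it is the generalized inverse of Clarkson's modulus of convexity. In particular, $X$ is uniformly convex if and only if $\omega_X(0+)=0$.

Our main result, Theorem 8, states that in every Banach space

$$\lim_{N\to\infty}E_N(X)=\Lambda(X),$$

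and that this number is $1$ whenever $X$ is not superreflexive. Theorem 10 states that if $X$ is isometric to $X\oplus_pX$ for some $p\in[1,\infty]$, then both $E_N(X)$ and $E_N^{\rm ran}(X)$ lie within absolute constant factors of $\omega_X(1/N)$. In these spaces uniform convexity is necessary for a uniform rate, and simple midpoint steps are optimal in order. We know of no earlier characterization of the spaces that admit a uniform rate.

Several ideas come from earlier work. The upper bound in Theorem 10 is the classical argument of Krasnosel'skiĭ [14]. Covering an intersection of two balls by one smaller ball goes back to Lifshits [15]. We use asymptotic centers [16] in the language of types [17]. Lower bounds by resisting oracles are due to Nemirovsky and Yudin [18], and random chains appear in [19]. Our use of equal-signs-additive sequences is related to the constructions in [20]. A link between optimal rates and convexity of the space is known in online learning [21]. There the rates are stable under renorming, whereas here they are not.

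The main difficulty is that a method sees exact values. A lens that is hard to cover readily gives hard mappings with Lipschitz constant slightly above $1$. However, the obvious correction of this constant reveals the fixed point in one evaluation. Lemmas 5 and 6 overcome this in two complementary situations.

## 2. Preliminaries

All balls are closed. We often use the inequality

$$\operatorname{res}(x)\ge\tfrac12\|S_+x-S_-x\|.\tag{3}$$

Suppose that every deterministic $N$-step method has residual at least $a$ on some nonexpansive pair with a common fixed point in $RB_X$. Then $E_N(X)\ge a/R$, by rescaling. In proofs of lower bounds we put $J=N+1$ and also assign values at the output $x_J$.

A normed space $G$ is *finitely representable* in $X$ if each finite-dimensional subspace of $G$ embeds linearly in $X$ with distortion arbitrarily close to $1$. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

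Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\widetilde X$ be the corresponding ultrapower. Its elements are written $x=[x^n]$, with $\|x\|=\lim_{\mathcal U}\|x^n\|<\infty$. Finitely many strict norm inequalities that hold in $\widetilde X$ hold simultaneously for the representatives at some index $n$.

A *type* is a function $\tau:\widetilde X\to\mathbb R$ with the following property: for each finite $F\subset\widetilde X$ and each $\eta>0$, some $z\in\widetilde X$ satisfies $|\,\|x-z\|-\tau(x)|<\eta$ for all $x\in F$. Types are convex and $1$-Lipschitz.

The first four lemmas collect known facts.

**Lemma 1** (see [22, 23]). *Let $X$ be superreflexive. Then $\widetilde X^*$ is superreflexive and is canonically isometric to the ultrapower of $X^*$. For every normalized basic sequence $\{f_i\}$ in a superreflexive space, there are $C>0$ and $s>1$ such that $\|\sum a_if_i\|\le C(\sum|a_i|^s)^{1/s}$ for all finitely supported $(a_i)$.*

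**Lemma 2** (see [20, 24, 25]). *If $X$ is not superreflexive, then the space of finitely supported real sequences has a norm, finitely representable in $X$, such that the unit vectors $e_i$ have norm one and the following hold:*

(i) *inserting or deleting zero entries, or replacing two adjacent entries of the same sign by their sum, preserves the norm;*

(ii) *replacing any two adjacent entries by their sum does not increase the norm;*

(iii) *there are $c>0$ and $q\in[2,\infty)$ such that, for all $y_1,\dots,y_j$,*

$$\max_{\sigma_i=\pm1}\Big\|\sum_{i\le j}\sigma_iy_i\Big\|\ge c\,j^{1/q}\min_i\|y_i\|.$$

*Proof.* The existence of a norm with (i) and (ii) is the theorem of Brunel and Sucheston [24]. If this norm has finite cotype, then (iii) holds. Otherwise, the Maurey–Pisier theorem [25] shows that all the spaces $\ell_\infty^n$, and hence $\ell_1$, are finitely representable in $X$. In that case we take the $\ell_1$ norm, which satisfies (i) and (ii) and has cotype $2$. □

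**Lemma 3.** *Let $Z_\sigma=\sum_{i\le n}\sigma_iy_i$, where $y_i\in X$ and the $\sigma_i$ are independent uniform signs. For every $x\in X$,*

$$\operatorname{Var}\|x-Z_\sigma\|\le2\max_i\|y_i\|\,\max_\sigma\|Z_\sigma\|.$$

*Proof.* Put $g(\sigma)=\|x-Z_\sigma\|$, and let $\sigma^{(i)}$ be $\sigma$ with its $i$th sign reversed. The Efron–Stein inequality [26] gives

$$\operatorname{Var}g\le\tfrac12\,\mathbb E\sum_i\big(g(\sigma)-g(\sigma^{(i)})\big)_+^2.$$

If $f\in B_{X^*}$ norms $x-Z_\sigma$, then $g(\sigma)-g(\sigma^{(i)})\le2|f(y_i)|$. The result follows because $\sum_i|f(y_i)|\le\max_\sigma\|Z_\sigma\|$. □

**Lemma 4.** *Given a type $\tau$ and points $y_1,y_2,\ldots\in\widetilde X$, there is $z\in\widetilde X$ with $\|y_l-z\|=\tau(y_l)$ for all $l$.*

*Proof.* Choose $z_m$ with $|\,\|y_l-z_m\|-\tau(y_l)|<1/m$ for $l\le m$. Let $U_m\in\mathcal U$ be the set of $n\ge m$ at which the representatives satisfy these inequalities. For $n\in\bigcup_mU_m$, let $m(n)$ be the largest $m$ with $n\in U_m$, and put $z^n=z^n_{m(n)}$. Put $z^n=0$ for all other $n$. Since $m(n)\to\infty$ along $\mathcal U$, the point $z=[z^n]$ has the required property. □

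The next three lemmas construct hard pairs of mappings.

**Lemma 5.** *Let $\tau\ge1$ be a type, and let $v\in\widetilde X$ satisfy $\tau(v)=\tau(-v)=1$. If $W=\{x:\tau(x)=1\}$ has empty interior, then $E_N(X)\ge\|v\|$ for every $N$.*

*Proof.* Fix a method and $\mu_0>0$. We run one copy of the method for each index $n$. Suppose that the first $j-1$ queries have been answered, and let $x_j^n$ be the next point chosen by copy $n$.

If $\lim_{\mathcal U}\|x_j^n\|=\infty$, put $c_j=0$ and $\mu_j=\mu_{j-1}$. Otherwise call step $j$ *bounded*, and put $x_j=[x_j^n]$. Since $W$ has empty interior, we can choose $c_j\in\widetilde X$ and then $\mu_j\in(0,\mu_{j-1}]$ such that

$$\|c_j\|\le2^{-j}\mu_{j-1},\qquad\tau(x_j-c_1-\dots-c_j)>1+3\mu_j.$$

Take representatives with $\|c_j^n\|\le2^{-j}\mu_{j-1}$. Define $\phi_1^n\equiv1$ and

$$\phi_j^n(x)=\min\Big\{1,\ \mu_{j-1}^{-1}\min_{i<j}\|x-x_i^n\|\Big\}\qquad(j\ge2).$$

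Copy $n$ receives the two answers

$$\pm v^n+\sum_{l\le j}\phi_l^n(x_j^n)\,c_l^n.\tag{4}$$

After step $J$, put $c=\sum_jc_j$ and $r=1+\mu_J$. Since $\|\sum_{l>j}c_l\|\le\mu_j$, we have $\tau(x_j-c)>1+2\mu_j\ge r+\mu_j$ at each bounded step. By the definition of a type, there is $z\in\widetilde X$ such that, for all bounded steps $j$,

$$\|z\pm v\|<r,\qquad\|x_j-c-z\|>r+\mu_j.\tag{5}$$

Choose $n$ such that $\|v^n\|>\|v\|-\mu_0$ and the representatives satisfy (5) for every $j\le J$. At a step that is not bounded, the required inequality holds automatically for $\mathcal U$-almost all $n$. We now work in $X$ and omit the superscript $n$.

Let $B$ be the ball of radius $r$ about $\bar x=c+z$. Define

$$\Phi(x)=\sum_{j\le J}\phi_j(x)c_j,\qquad\psi(x)=\big(1-\|x-\bar x\|/r\big)_+,$$

$$S_\pm x=\Phi(x)\pm v+\psi(x)(z\mp v).$$

The mapping $\Phi$ is nonexpansive, because its $j$th term is $2^{-j}$-Lipschitz. For $i<j$, the distance from $x_i$ to $B$ exceeds $\mu_i\ge\mu_{j-1}$. Hence $\Phi=c$ on $B$, and (5) shows that $S_\pm$ is nonexpansive on $B$. Outside the interior of $B$, it equals $\Phi\pm v$. Every segment splits into at most three segments, each lying in one of these two sets. Therefore $S_\pm$ is nonexpansive on $X$.

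We have $S_\pm\bar x=\bar x$ and $\|\bar x\|\le1+2\mu_0$. Also $\psi(x_j)=0$, and $\phi_l(x_j)=0$ for $l>j$. Thus $S_\pm$ produce exactly the answers (4). By (3) and rescaling, in the original notation,

$$E_N(X)\ge\frac{\|v\|-\mu_0}{1+2\mu_0}.$$

Let $\mu_0\downarrow0$. □

**Lemma 6.** *Let $a,C>0$, $s>1$, and $0<\rho\le1/10$. Suppose that for every $K\ge2$ and $\delta>0$ there are $w_+,w_-\in X$, $z_1,\dots,z_K\in B_X$, and $f_1,\dots,f_K\in B_{X^*}$ satisfying the following conditions:*

(F1) $\|w_+-w_-\|\ge2a$;

(F2) $\|z_i-w\pm\rho z_k\|\le1+\delta$ *for $i\ne k$ and $w\in\{w_+,w_-\}$;*

(F3) $f_i(z_i)\ge1-\delta$, *and* $|f_i(z_k)|\le\delta$ *for $i\ne k$;*

(F4) $\|\sum_{i\in A}f_i\|\le C|A|^{1/s}$ *for all $A\subset\{1,\dots,K\}$.*

*Then $E_N(X)\ge a(1-5\rho)/(1+2\rho)$ for every $N$.*

*Proof.* For $\gamma>0$, put $D(\gamma)=\lceil(C/\gamma)^{s/(s-1)}\rceil$. By (F4), for any $y\in X$ at most $D(\gamma)$ indices satisfy $f_i(y)>\gamma\|y\|$.

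Put $K_J=2$ and $\gamma_{J+1}=1$. For $j=J,\dots,1$, define

$$\gamma_j=\min\Big\{\frac{\gamma_{j+1}}3,\ \frac{\rho}{2JK_j}\Big\},\qquad K_{j-1}=K_j+D(\gamma_j/2).$$

Then

$$\sum_{l<j}\gamma_l\le\frac{\gamma_j}2,\qquad\sum_{j=1}^JK_j\gamma_j\le\frac\rho2.\tag{6}$$

Use the hypothesis with $K=K_0$ and $\delta=\rho/(3K)$. Fix a method, and put $x_0=0$ and $A_0=\{1,\dots,K\}$.

When the method chooses $x_j$, define

$$\phi_j(x)=\gamma_j\min_{0\le h<j}\|x-x_h\|.$$

Let $x_h$, with $h<j$, be an earlier point nearest to $x_j$, and put $d=\|x_j-x_h\|$. Choose $A_j\subset A_{j-1}$ with $K_j$ elements such that $f_i(x_j-x_h)\le\gamma_jd/2$ for $i\in A_j$. We claim that

$$f_i(x_j)\le\sum_{l=1}^j\phi_l(x_j)\qquad(i\in A_j).\tag{7}$$

This is clear for $j=0$. By induction and (6),

$$f_i(x_j)\le\sum_{l<j}\phi_l(x_h)+\frac{\gamma_jd}2\le\sum_{l<j}\phi_l(x_j)+\gamma_jd,$$

which proves (7). Define

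$$\theta_i(x)=\min\Big\{1,\ 3\delta+\sum_{1\le l\le J,\ i\in A_l}\phi_l(x)\Big\}.$$

Since $\phi_l(x_j)=0$ for $l>j$, all the numbers $\theta_i(x_j)$ are known at step $j$. For $i\in A_j$ they have a common value $t_j$. We give the answers

$$(1-t_j)w_\pm+\sum_{i\le K}\theta_i(x_j)z_i.\tag{8}$$

It remains to realize these answers by a nonexpansive pair. From (6) and $\theta_i(0)=3\delta$ we obtain

$$\sum_i|\theta_i(x)-\theta_i(y)|\le\frac\rho2\|x-y\|,\qquad\sum_i\theta_i(x)\le\rho\Big(1+\frac{\|x\|}2\Big).\tag{9}$$

Choose $m\in A_J$, and set

$$\psi(x)=\max\big\{\theta_m(x),\ \min\{1,\ 3\delta+(1-\delta)f_m(x)\}\big\},$$

$$S_\pm x=(1-\psi(x))w_\pm+\psi(x)z_m+\sum_{i\ne m}\theta_i(x)z_i.$$

By (7), $\psi(x_j)=\theta_m(x_j)=t_j$. Hence these mappings produce (8).

Let $w\in\{w_+,w_-\}$. If $|b|\le1$ and $\sum_{i\ne m}|b_i|\le\rho$, then $b(z_m-w)+\sum_{i\ne m}b_iz_i$ lies in the convex hull of the vectors $\pm(z_m-w)\pm\rho z_i$, where $i\ne m$ and the signs are independent. By (F2), its norm is at most $1+\delta$. Now $\psi$ is $(1-\delta)$-Lipschitz and $\rho/2\le(1-\delta)\rho$. Together with (9), this gives

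$$\|S_\pm x-S_\pm y\|\le(1+\delta)(1-\delta)\|x-y\|\le\|x-y\|.$$

By (9), the mapping $x\mapsto z_m+\sum_{i\ne m}\theta_i(x)z_i$ is a contraction. Its fixed point $\bar x$ satisfies

$$\|\bar x\|\le\frac{1+\rho}{1-\rho/2}\le1+2\rho,\qquad\sum_i\theta_i(\bar x)\le1.$$

Thus (F3) gives $f_m(\bar x)\ge1-2\delta$. It follows that $\psi(\bar x)=1$, and so $S_\pm\bar x=\bar x$.

If $\|x_J\|\le8$, then $t_J\le5\rho$ by (9), and (3) yields $\operatorname{res}(x_J)\ge(1-5\rho)a$. Suppose that $\|x_J\|>8$. Condition (F2) gives $\|w_\pm\|\le3$, and hence $a\le3$. By (8) and (9),

$$\operatorname{res}(x_J)\ge(1-\rho/2)\|x_J\|-3-\rho>a.$$

Rescaling completes the proof. □

**Lemma 7.** *Let $Y\neq\{0\}$ be a Banach space, $1\le p\le\infty$, and $0<t<1/2$. Let $K>N+1$ and $M>K^2/t^2$ be integers. Then the $\ell_p$ sum of $KM$ copies of $Y$ satisfies*

$$E_N^{\rm ran}\big(\ell_p^{KM}(Y)\big)\ge\Big(1-\frac{K^2}{Mt^2}\Big)\Big(1-\frac{N+1}K\Big)(1-2t)^K\,\omega_Y(t).$$

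*Proof.* Identify the space isometrically with $(Y^M)^K$, where both products carry the $p$th power mean as norm, or the maximum if $p=\infty$. Take $x,v\in Y$ with $\|x\pm v\|\le1$ and $\|x\|\ge1-t$. Let $f\in B_{Y^*}$ norm $x$. Put $\lambda=1-2t$, and let $\chi$ be the truncation of $\mathbb R$ to $[-1,1]$.

For $\sigma\in\{-1,1\}^M$ and $y\in Y^M$, define $z_\sigma=(\sigma_ix)_{i\le M}$, $V=(v,\dots,v)$, and

$$\psi_\sigma(y)=\min\Big\{1,\ \frac1\lambda\Big(\frac1M\sum_{i\le M}\sigma_i\chi(f(y_i))-t\Big)_+\Big\}.$$

Then $\|z_\sigma\pm V\|\le1$, the function $\psi_\sigma$ is $\lambda^{-1}$-Lipschitz, and $\psi_\sigma(z_\sigma)=1$. For fixed $y$ and uniform $\sigma$, Chebyshev's inequality gives

$$\mathbb P(\psi_\sigma(y)\ne0)\le\frac1{Mt^2}.\tag{10}$$

Choose independent uniform sign vectors $\sigma^1,\dots,\sigma^K$. For $u=(u_1,\dots,u_K)$, put $s_1=1$ and $s_k=\psi_{\sigma^{k-1}}(\lambda^{1-k}u_{k-1})$ for $k\ge2$. Define

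$$(S_\pm u)_k=\lambda^k\big[s_kz_{\sigma^k}\pm(1-s_k)V\big].$$

The first block is constant, and block $k\ge2$ is a nonexpansive function of $u_{k-1}$. Both mappings fix the point $(\lambda^kz_{\sigma^k})_{k\le K}$, whose norm is at most one. Thus the pair is admissible.

Fix a deterministic method. Consider the modified run in which, at step $j$, all $s_k$ with $k>j$ are replaced by zero. In this run, the $j$th point depends only on $\sigma^1,\dots,\sigma^{j-1}$. It is therefore independent of $\sigma^{k-1}$ for $k>j$. By (10), with probability at least $1-K^2/(Mt^2)$, every number replaced during the $J$ steps was already zero.

On this event the modified run is the true run. At its output $u$, the blocks of $S_+u-S_-u$ with $k>J$ equal $2\lambda^kV$. By (3),

$$\operatorname{res}(u)\ge(1-J/K)\,\lambda^K\|v\|.$$

For a randomized method, average also over the choice of the method, and then select one of the finitely many pairs. Taking the supremum over $x$ and $v$ finishes the proof. □

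## 3. Uniform Approximation Theorems

We first determine the accuracy that can be guaranteed in an arbitrary space.

**Theorem 8.** *For every real Banach space $X\ne\{0\}$,*

$$\lim_{N\to\infty}E_N(X)=\Lambda(X).$$

*If $X$ is not superreflexive, then $\Lambda(X)=1$.*

*Proof.* The sequence $E_N(X)$ is nonincreasing, so the limit exists. We divide the argument into five steps.

*Step 1.* We show that $\lim_NE_N(X)\le\Lambda(X)$.

Fix $\varepsilon>\Lambda(X)$, an integer $k$ as in (L), and $\beta\in(0,1)$. Choose $l$ with $(1-\beta)^l\le\beta$. Let $\bar x\in B_X$ be a common fixed point of an admissible pair, and put $T=(S_++S_-)/2$.

The method builds a tree whose nodes are pairs $(x,r)$, starting from the root $(0,1)$. At the node $(x,r)$ it computes

$$y_0=x,\qquad y_{j+1}=\beta x+(1-\beta)Ty_j\quad(j<l),$$

and puts $y=y_l$ and $v=(S_+y-S_-y)/2$. If $\varepsilon\le\|v\|\le r$, it covers $Ty+rL(v/r)$ by $k$ balls of radius $(1-1/k)r$. Their centers, each paired with this radius, are the children of the node. Otherwise the node is a leaf.

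A node with children has $r\ge\varepsilon$. Hence the number of evaluations is bounded in terms of $k$, $\varepsilon$, and $l$ alone. The method returns the computed point $y$ with the smallest residual.

Call $(x,r)$ *good* if $\|x-\bar x\|\le r$. The root is good. At a good node, $\|y_j-\bar x\|\le r\le1$ for every $j$. The recursion for $y_j$ is a contraction with constant $1-\beta$, so

$$\|y-Ty\|\le2(1-\beta)^l+2\beta\le4\beta.$$

Moreover, $\|S_\pm y-\bar x\|\le r$. This gives $\|v\|\le r$ and $\bar x\in Ty+rL(v/r)$. A good node therefore either has a good child or satisfies $\|v\|<\varepsilon$. At a good leaf,

$$\operatorname{res}(y)\le\|y-Ty\|+\|v\|\le4\beta+\varepsilon.$$

Let $\beta\downarrow0$ and $\varepsilon\downarrow\Lambda(X)$.

*Step 2.* Assuming that $X$ is not superreflexive, we construct many vectors along which the norm is flat in one common direction.

Use the norm of Lemma 2. Let $\varphi(j)$ be the norm of the sequence $(1,-1,\dots,1,-1)$ with $2j$ entries. Then $\varphi(j)\le\varphi(j+1)\le\varphi(j)+2$.

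By separating positive and negative signs, we see that any signed sum of the vectors $e_{2i-1}-e_{2i}$, $i\le j$, has norm at most $2\varphi(j)$. Hence $2\varphi(j)\ge c\,\varphi(1)j^{1/q}$. With $\alpha=1/(2q)$, it follows that $\varphi(j)j^{-\alpha}\to\infty$. So there are arbitrarily large $k$ such that

$$\varphi(j)\ge(j/k)^\alpha\varphi(k)\qquad(j\ge k).\tag{11}$$

Given $n$, fix such a $k$ with $\varphi(k)\ge n^2$, and put $M=\lceil k/n\rceil$. Then

$$\varphi(k)\le\varphi(nM)\le\varphi(k)+2n.\tag{12}$$

Define

$$a_l=\tfrac12(e_{4l-3}+e_{4l-2}-e_{4l-1}-e_{4l}),\qquad b_l=\tfrac12(e_{4l-3}-e_{4l-2}-e_{4l-1}+e_{4l}),$$

$$P_i=\sum_{(i-1)M<l\le iM}a_l,\qquad Q=\sum_{l\le nM}b_l.$$

By Lemma 2(i), a sum of $j$ consecutive vectors $P_i$ has norm $\varphi(jM)$. For arbitrary signs $\sigma_i$, we have

$$\Big|\,\Big\|\sum_{i\le j}\sigma_iP_i\Big\|-\varphi(jM)\Big|\le2j.\tag{13}$$

Indeed, after merging equal halves, this vector consists of $j$ alternating strings with entries $\pm1$. Deleting at most $j-1$ entries makes the whole string alternating. Appending the same number restores its length. Each deletion or addition changes the norm by at most one.

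Next, $a_l+b_l=e_{4l-3}-e_{4l-1}$ and $a_l-b_l=e_{4l-2}-e_{4l}$. Also, merging adjacent entries of equal sign turns $Q$ into $(\frac12,-1,1,\dots,1,-1,\frac12)$, with $nM$ negative entries. Therefore

$$\Big\|\sum_{i\le n}\sigma_iP_i\pm Q\Big\|=\Big\|\sum_{i\le n}\sigma_iP_i\Big\|,\qquad\big|\,\|Q\|-\varphi(nM)\big|\le1.\tag{14}$$

For $1\le j\le n$, apply Lemma 2(iii) to $\lfloor n/j\rfloor$ successive sums of $j$ consecutive vectors $P_i$. By (12) and (13),

$$c\lfloor n/j\rfloor^{1/q}\varphi(jM)\le\varphi(nM)+2n\le5\varphi(k).$$

Thus, with $C_1$ independent of $n$ and $j$,

$$\varphi(jM)\le C_1(j/n)^{1/q}\varphi(k).\tag{15}$$

*Step 3.* We show that $\lim_NE_N(X)=\Lambda(X)=1$ if $X$ is not superreflexive.

Take a linear map $T_n$ from the span of $P_1,\dots,P_{2n},Q$ into $X$ with $\|y\|\le\|T_ny\|\le(1+1/n)\|y\|$. Put

$$y_i^n=\frac{T_nP_i}{\varphi(k)},\qquad v^n=\frac{T_nQ}{\varphi(k)},\qquad Z_\sigma^n=\sum_{i\le n}\sigma_iy_i^n.$$

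By (12)–(15), as $n\to\infty$ and uniformly in $\sigma$,

$$\|Z_\sigma^n\|\to1,\qquad\|Z_\sigma^n\pm v^n\|\to1,\qquad\|v^n\|\to1,\qquad\max_i\|y_i^n\|\to0.$$

Define

$$\tau([x^n])=\lim_{\mathcal U}\mathbb E\|x^n-Z_\sigma^n\|.$$

By Lemma 3, the variance of $\|x-Z_\sigma^n\|$ tends to zero uniformly in $x\in X$. Given finitely many elements of $\widetilde X$, we can therefore choose one $\sigma$ for each $n$ so that all the corresponding distances differ from their means by $o(1)$. Hence $\tau$ is a type.

The distribution of $Z_\sigma^n$ is symmetric. It follows that $\tau$ is even and that $\mathbb E\|x-Z_\sigma^n\|\ge\mathbb E\|Z_\sigma^n\|$, so $\tau\ge1$. The vector $v=[v^n]$ has norm one, and $\tau(\pm v)=1$.

The set $W=\{\tau=1\}$ is convex and symmetric. If it had an interior point, then $0$ would be one. For $0<t<1$, however, put

$$u_t=\big[y^n_{n+1}+\dots+y^n_{n+\lceil tn\rceil}\big].$$

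Inequality (15) gives $\|u_t\|\le C_1t^{1/q}$, whereas (11) and (13) give $\tau(u_t)\ge(1+t)^\alpha>1$. Thus $W$ has empty interior. Lemma 5 yields $E_N(X)\ge1$ for all $N$. Together with Step 1 and $\Lambda(X)\le1$, this proves the assertion.

*Step 4.* Assuming that $X$ is superreflexive and $0<\varepsilon<\Lambda(X)$, we construct a type generated by a sequence.

For each $n\ge2$, choose $v^n$ with $\varepsilon\le\|v^n\|\le1$ such that $L(v^n)$ cannot be covered by $n$ balls of radius $1-1/n$. Put $v=[v^n]$.

For every finite subset of $\widetilde X$, there is a point $z$ with $\|z\pm v\|\le1$ at distance at least one from that subset. To find it, choose $z^n\in L(v^n)$ outside the balls of radius $1-1/n$ about the representatives. Such a point has $\|z\|\le1$. Applying this to a fine net in $2B_F$ makes $\operatorname{dist}(z,F)$ arbitrarily close to one, for any finite-dimensional subspace $F\subset\widetilde X$.

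We now choose increasing finite-dimensional subspaces $F_i$, vectors $z_i$, and norm-one functionals $f_i\in\widetilde X^*$. Given $F_i$, the preceding observation and the Hahn–Banach theorem provide $z_i$ and $f_i$ with

$$\|z_i\pm v\|\le1,\qquad f_i|_{F_i}=0,\qquad f_i(z_i)>1-1/i.$$

Then choose $F_{i+1}\supset F_i$ so that $\|g|_{F_{i+1}}\|\ge\|g\|/2$ for all $g\in\operatorname{span}\{f_1,\dots,f_i\}$. For $j<l$, restriction to $F_{j+1}$ gives

$$\Big\|\sum_{i\le j}\xi_if_i\Big\|\le2\Big\|\sum_{i\le l}\xi_if_i\Big\|$$

for all scalars $\xi_i$. Hence $\{f_i\}$ is basic. By Lemma 1, there are $C>0$ and $s>1$ such that

$$\Big\|\sum_{i\in A}f_i\Big\|<C|A|^{1/s}\tag{16}$$

for all nonempty finite $A$. In particular, $f_i(x)\to0$ for each $x\in\widetilde X$. The type

$$\tau(x)=\lim_{i,\mathcal U}\|x-z_i\|$$

therefore satisfies $\tau(x)\ge\lim_if_i(z_i-x)=1$ and $\tau(\pm v)=1$.

*Step 5.* Under the assumptions of Step 4, we show that $E_N(X)\ge\varepsilon$ for every $N$.

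If $W=\{\tau=1\}$ has empty interior, this follows from Lemma 5. Otherwise $W$ contains a ball with center $w_0$ and radius $\rho_0>0$. Fix $a\in(0,\varepsilon)$, and choose $t\in(0,1)$ with $(1-t)\varepsilon>a$. Put

$$w_\pm=\pm(1-t)v+tw_0,$$

and let $0<\rho\le\min\{t\rho_0,1/10\}$. Then $\|w_+-w_-\|>2a$. By convexity, $W$ contains the balls of radius $\rho$ about $w_+$ and $w_-$. We verify the hypotheses of Lemma 6.

Let $w\in\{w_+,w_-\}$ and $\sigma\in\{-1,1\}$. Since $\|z_k\|\le1$, for each $k$ we have

$$\lim_{i,\mathcal U}\|z_i-w+\sigma\rho z_k\|=\tau(w-\sigma\rho z_k)=1.\tag{17}$$

Apply Lemma 4 to $0$ and to all the points $-\sigma(z_i-w)/\rho$. We obtain $z_\infty$ with $\|z_\infty\|=\tau(0)=1$ and

$$\|z_i-w+\sigma\rho z_\infty\|=\lim_{k,\mathcal U}\|z_i-w+\sigma\rho z_k\|.$$

Consequently,

$$\lim_{i,\mathcal U}\lim_{k,\mathcal U}\|z_i-w+\sigma\rho z_k\|=\tau(w-\sigma\rho z_\infty)=1.\tag{18}$$

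Given $K$ and $\delta$, put $\eta=\rho\delta/3$. Let $G$ be the set of indices $i$ such that, for all $w$ and $\sigma$,

$$f_i(z_i)>1-\eta,\qquad|f_i(w)|<\eta,\qquad\lim_{k,\mathcal U}\|z_i-w+\sigma\rho z_k\|<1+\eta.$$

By Step 4 and (18), $G\in\mathcal U$. For each $i\in G$, the last condition and (17) show that $\mathcal U$-almost every $k$ satisfies

$$\|z_i-w+\sigma\rho z_k\|<1+\eta,\qquad\|z_k-w+\sigma\rho z_i\|<1+\eta\tag{19}$$

for all $w$ and $\sigma$. We can thus choose $K$ distinct indices in $G$, one after another, so that (19) holds for every pair. Applying $f_i$ to the first vector in (19) gives $\rho|f_i(z_k)|<3\eta$, that is, $|f_i(z_k)|<\delta$.

Together with (16), this proves (F1)–(F4) in $\widetilde X$, with finitely many strict inequalities. By Lemma 1, the functionals have representatives in $B_{X^*}$, and the $z_i$ have representatives in $B_X$. At a suitable index $n$, the representatives satisfy (F1)–(F4) in $X$.

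Lemma 6 now gives $E_N(X)\ge a(1-5\rho)/(1+2\rho)$. Let $\rho\downarrow0$ and then $a\uparrow\varepsilon$. Since $\varepsilon<\Lambda(X)$ was arbitrary, Step 1 completes the proof. □

**Corollary 9.** *For a real Banach space $X\neq\{0\}$, the following are equivalent:*

(i) $E_N(X)\to0$;

(ii) $\Lambda(X)=0$;

(iii) *for each $\varepsilon>0$ there are $N$ and a deterministic method with the following property. Given any finite family $\{S_i\}$ of quasi-nonexpansive self-mappings of $X$ with a common fixed point in $B_X$, it evaluates the family at no more than $N$ points and finds $x$ with $\max_i\|x-S_ix\|\le2\varepsilon$.*

*Proof.* Theorem 8 gives the equivalence of (i) and (ii), and (iii) clearly implies (i). Assume (ii), and modify the tree of Step 1. At a node $(x,r)$, choose $i$ maximizing $\|x-S_ix\|$. Use $y=x$, $v=(x-S_ix)/2$, and the lens $(x+S_ix)/2+rL(v/r)$. At a good node this lens contains the common fixed point. At a good leaf, $\|v\|<\varepsilon$. □

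For a large class of spaces we can also determine the rate.

**Theorem 10.** *Every real Banach space $X\ne\{0\}$ satisfies $E_N(X)\le2\omega_X(1/N)$. If $X$ is linearly isometric to $X\oplus_pX$ for some $1\le p\le\infty$, then, for all $N\ge1$,*

$$\max\Big\{\omega_X(0+),\ \frac1{64}\,\omega_X(1/N)\Big\}\le E_N^{\rm ran}(X)\le E_N(X)\le2\,\omega_X(1/N),$$

*and $\Lambda(X)=\omega_X(0+)$.*

*Proof.* First observe that

$$\omega_X(st)\ge s\,\omega_X(t)\qquad(0\le s,t\le1).\tag{20}$$

Indeed, given $x,v$ in the definition of $\omega_X(t)$, write $x=\|x\|u$ with $\|u\|=1$. The pair $(1-s)u+sx$, $sv$ is then allowed in the definition of $\omega_X(st)$.

For the upper bound, put $x_1=0$ and

$$x_{j+1}=\tfrac12(x_j+S_jx_j),\tag{21}$$

where $S_j$ is a mapping of the pair with the larger residual at $x_j$. Let $\bar x\in B_X$ be a common fixed point. The numbers $r_j=\|x_j-\bar x\|\le1$ are nonincreasing, so $d=r_j-r_{j+1}\le1/N$ for some $j\le N$.

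If $r_j=0$, then $\operatorname{res}(x_j)=0$. Otherwise use $(x_{j+1}-\bar x)/r_j$ and $(x_j-S_jx_j)/(2r_j)$ in the definition of $\omega_X$. By (20),

$$\operatorname{res}(x_j)\le2r_j\,\omega_X(d/r_j)\le2\,\omega_X(d)\le2\,\omega_X(1/N).$$

The method returns the best of $x_1,\dots,x_N$.

If $X$ is isometric to $X\oplus_pX$, then it is isometric to $\ell_p^{KM}(X)$ for all $K$ and $M$. Letting $M\to\infty$ in Lemma 7 gives

$$E_N^{\rm ran}(X)\ge\Big(1-\frac{N+1}K\Big)(1-2t)^K\omega_X(t).$$

For $K=4N$ and $t=1/(16N)$, the first two factors are each at least $1/2$. By (20), the product is at least $\omega_X(1/N)/64$. Letting instead $t\downarrow0$ and then $K\to\infty$ gives $E_N^{\rm ran}(X)\ge\omega_X(0+)$. Theorem 8 then yields $\Lambda(X)\ge\omega_X(0+)$.

Finally, if $\|v\|>\omega_X(t)$, then $L(v)\subset(1-t)B_X$. Hence $\Lambda(X)\le\omega_X(0+)$ in every space. □

*Remark 11.* A space is uniformly nonsquare exactly when $\omega_X(0+)<1$. Since $\Lambda(X)\le\omega_X(0+)$, the last assertion of Theorem 8 extends James's theorem [27] that uniformly nonsquare spaces are reflexive. Theorem 15 below shows that the extension is proper.

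*Remark 12.* The lower bounds concern estimates that hold uniformly over all admissible pairs. They do not exclude convergence for each individual pair. The upper bound of Theorem 8 uses mappings defined on all of $X$, and its method may be very costly. The bound for (21) holds, with the same proof, for any finite family of quasi-nonexpansive self-mappings of a convex set, started within distance one of a common fixed point. We have not determined the rate of $E_N(X)$, or the limit of $E_N^{\rm ran}(X)$, for general $X$.

## 4. Applications

We begin with the classical spaces.

**Theorem 13.** *Let $X=\ell_p$ or $X=L_p[0,1]$. If $1<p<\infty$, then*

$$E_N^{\rm ran}(X)\asymp E_N(X)\asymp N^{-1/\max\{2,p\}},$$

*with constants depending only on $p$. If $p\in\{1,\infty\}$, then $E_N^{\rm ran}(X)\ge1$ and $\sup_dE_N^{\rm ran}(\ell_p^d)\ge1$ for every $N$.*

*Proof.* In each case $X$ is isometric to $X\oplus_pX$. For $1<p<\infty$, its modulus of convexity has order $\varepsilon^{\max\{2,p\}}$ [28]. Hence $\omega_X(t)\asymp t^{1/\max\{2,p\}}$, and Theorem 10 applies. For $p\in\{1,\infty\}$, we have $\omega\equiv1$ both in $X$ and in $\ell_p^2$. Apply Theorem 10, and then Lemma 7 with $Y=\ell_p^2$. □

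In an infinite-dimensional Hilbert space $H$, this applies to the problem of [9]. Its solutions are the common fixed points of three nonexpansive mappings: a given mapping $S$, the forward-backward operator $(I+\lambda B)^{-1}(I-\lambda A)$, and the resolvent of a bifunction $f$. By Remark 12, all three residuals can be made $O(N^{-1/2})$. Conversely, any admissible pair is obtained by taking the domain $H$ and

$$f=0,\qquad B=0,\qquad A=I-S_+,\qquad\lambda=\tfrac12,\qquad S=S_-.$$

This only halves the residual of $S_+$. So no method using $N$ evaluations of these three mappings has a better worst-case order.

We turn to equivalent norms. The next result characterizes superreflexivity by an approximation property of common fixed points, and shows that this property is unstable.

**Theorem 14.** *Let $X$ be an infinite-dimensional real Banach space.*

(i) *$X$ has an equivalent norm for which $E_N\to0$ if and only if $X$ is superreflexive. In that case, the norm can be chosen so that $E_N=O(N^{-1/q})$ for some $q<\infty$. Otherwise $E_N\ge1$ for every $N$ and every equivalent norm.*

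(ii) *For each $s>0$, there is a $(1+s)$-equivalent norm for which $E_N\ge s/(1+s)$ for every $N$.*

*Proof.* Superreflexivity is invariant under renorming, so Theorem 8 gives the negative part of (i). By the Enflo–Pisier theorem [29], a superreflexive space has an equivalent norm whose modulus of convexity is at least $c\,\varepsilon^q$ for some $c>0$ and $q<\infty$. Theorem 10 gives the rest of (i).

For (ii), take $\|u\|=1$, and use $B'=B_X+[-s,s]u$ as the new unit ball. Then $B_X\subset B'\subset(1+s)B_X$. The new norm of $su$ is at least $s/(1+s)$, and the new lens $L(su)$ contains $B_X$.

Let $\pi$ be the quotient map onto $X/\mathbb Ru$, so that $\pi(B')=\pi(B_X)$. Suppose that finitely many translates of $rB'$ cover $B_X$ for some $r<1$. Then finitely many translates of $r\pi(B_X)$ cover $\pi(B_X)$. By iteration, $\pi(B_X)$ is totally bounded, which is impossible in infinite dimension. Thus $\Lambda\ge s/(1+s)$ for the new norm, and Theorem 8 applies. □

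In particular, superreflexivity does not imply a uniform rate. Our last result shows that uniform convexity is not necessary for one.

**Theorem 15.** *Let $U\neq\{0\}$ be a uniformly convex Banach space, $F$ a finite-dimensional normed space, and $1\le p<\infty$. Then $E_N(U\oplus_pF)\to0$. This includes $\ell_2\oplus_1\mathbb R$, which is neither strictly convex nor uniformly nonsquare. In contrast, $E_N(\ell_2\oplus_\infty\mathbb R)\ge1$ for every $N$.*

*Proof.* Let $v=(a,b)\in U\oplus_pF$ with $\|v\|\ge\varepsilon$, and let $(y,w)\in L(v)$. Then $\|y\pm a\|\le1$ and $\|w\|\le1$. Averaging the $p$th powers of the two inequalities that define the lens gives $\|y\|^p+\|b\|^p\le1$.

One of $\|a\|$ and $\|b\|$ is at least $\varepsilon/2$. In either case, $\|y\|\le1-2\eta$ for some $\eta>0$ depending only on $\varepsilon$, $p$, and $U$. Let $\{w_i\}$ be a finite $\eta$-net in $B_F$. The balls of radius $1-\eta$ about the points $(0,w_i)$ cover $L(v)$. Hence $\Lambda(U\oplus_pF)=0$.

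In $\ell_2\oplus_\infty\mathbb R$, the lens of $v=(0,1)$ is $B_{\ell_2}\times\{0\}$. It cannot be covered by finitely many balls of radius less than one, so $\Lambda=1$. Both assertions now follow from Theorem 8. □
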